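# Limits of covering arguments for the Fourier concentration of DNFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2021 Lecomte and Tan showed that width-$w$ read-$k$ DNFs are $\varepsilon$-concentrated on $(\log k)^{O(w\log(1/\varepsilon))}$ Fourier coefficients. Their proof keeps the low-degree sets that are covered by a small union of terms, and bounds the Fourier 1-norm of what is kept. It would prove Mansour's conjecture if it could always stop at unions of size $O(w)$.

We show that it cannot. We construct width-$w$ DNFs with 99% of their variance on sets whose every cover uses $\Omega(\sqrt w)$ terms and $\Omega(w^{3/2})$ variables. We deduce that, for small $\varepsilon$ and $2^{w^{0.7}}\le k\le 2^w$, no choice of cutoffs improves the Lecomte–Tan 1-norm bound beyond the constant in its exponent. In the other direction, $O(\log^2 k)$ terms always suffice at constant error, so the worst-case number of terms needed is $(\log k)^{\Theta(1)}$. Our lower bounds concern covers by the terms of a given formula, and do not refute Mansour's conjecture.

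## 1 Introduction

Where does the Fourier weight of a DNF lie? Mansour [Man95] proved that, up to constant error, a DNF with $s$ terms has its weight on $s^{O(\log\log s)}$ sets, and he conjectured that polynomially many sets are enough. A natural guess is that these sets can be read off the formula: each should lie inside the union of a few terms. Lovett and Zhang [LZ19] suggested attacking the conjecture this way, and Lecomte and Tan [LT21] carried out a version of the plan. A DNF has *read* $k$ if no variable appears in more than $k$ terms.

**The Lecomte–Tan theorem.** *A width-$w$ read-$k$ DNF is $\varepsilon$-concentrated on a family of sets of size $O(w\log(1/\varepsilon))$, each contained in a union of terms with $u^*=O(w\log(k+2)\log(1/\varepsilon))$ variables. The Fourier 1-norm of this family is $(\log(k+2))^{O(w\log(1/\varepsilon))}$.*

A bound on the 1-norm gives a polynomially related bound on the number of coefficients needed. At constant error, their 1-norm bound is essentially $\binom{u^*}{O(w)}$. Lowering the cutoff $u^*$ to $O(w)$ for all DNFs would therefore prove Mansour's conjecture, and lowering it to $w^{1+o(1)}$ would already improve Mansour's theorem.

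Our main result rules out both. A *cover* of a set $S$ of variables is a collection of terms in which every variable of $S$ appears. Let $\tau_f(S)$ be the least number of terms in a cover, and let $u_f(S)$ be the least number of variables that a cover involves. Call a DNF *minimal* if no equivalent DNF has fewer terms and no literal can be deleted without changing the function.

**Theorem 1.** *There is a constant $c>0$ such that the following holds for all integers $D\ge1$ and $w\ge D^2/c$. There is a minimal DNF $f$ of width at most $w$ and size at most $2^w$, with $1/4\le\Pr[f=1]\le3/4$, such that*
$$\sum_{\substack{S\ne\emptyset\\ \tau_f(S)\le D\ \text{ or }\ u_f(S)\le Dw/16}}\widehat f(S)^2\ \le\ 2^{-cw/D^2}.$$
*If $D^2$ is replaced by $D^6$ in both places, $f$ can be taken to be monotone.*

When $D$ is a small multiple of $\sqrt w$, this puts 99% of the variance on sets that need $\Omega(\sqrt w)$ terms and $\Omega(w^{3/2})$ variables. When $D$ is constant, it says that the nonempty sets covered by $O(1)$ terms of a size-$s$ DNF may carry only $s^{-\Omega(1)}$ weight. That is optimal up to the constant in the exponent (Remark 4.3).

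Next we measure what this costs. A *cover rule* for $f$ chooses, for every $S$ with $\widehat f(S)\neq0$, a cover in which each term meets $S$. Given a rule, consider those $S$ with $|S|\le d^*$. Let $\mathcal T(d^*,\tau^*)$ consist of the ones whose chosen cover has at most $\tau^*$ terms, and let $\mathcal U(d^*,u^*)$ consist of the ones whose chosen cover involves at most $u^*$ variables. Apart from zero coefficients, the family kept in [LT21] is $\mathcal U(d^*,u^*)$ for a rule derived from Razborov's proof of the switching lemma.

**Theorem 2.** *There is a constant $k_0$ such that, for all integers $w,k$ with $k_0\le k\le 2^w$ and all $0<\varepsilon\le2^{-9}$, some width-$w$ read-$k$ DNF $f$ of size at most $2^w\log(1/\varepsilon)$ has the following properties under every cover rule.*

1. *If $f$ is $\varepsilon$-concentrated on $\mathcal T=\mathcal T(d^*,\tau^*)$, then*
$$\tau^*=\Omega\big(\sqrt{\log k}\,\log(1/\varepsilon)\big)\quad\text{and}\quad\sum_{S\in\mathcal T}|\widehat f(S)|\ge(\log k)^{\Omega(w\log(1/\varepsilon))}.$$
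2. *If $f$ is $\varepsilon$-concentrated on $\mathcal U=\mathcal U(d^*,u^*)$, then*
$$u^*=\Omega\big((w+\log^{3/2}k)\log(1/\varepsilon)\big)\quad\text{and}\quad\sum_{S\in\mathcal U}|\widehat f(S)|\ge\Big(2+\frac{\log^{3/2}k}{w}\Big)^{\Omega(w\log(1/\varepsilon))}.$$

Thus a cutoff on the number of terms does not beat the form of the Lecomte–Tan bound anywhere in this range of $k$. For cutoffs on the size of the union, the lower bound becomes $(\log k)^{\Omega(w\log(1/\varepsilon))}$ once $k\ge2^{w^{0.7}}$. It then matches their upper bound in $w$, $k$ and $\varepsilon$ simultaneously. For $k=2^w$ and constant $\varepsilon$, both lower bounds are $s^{\Omega(\log\log s)}$, matching Mansour's theorem.

Finally, we show that a polylogarithmic dependence on the read is the truth.

**Theorem 3.** *Let $k\ge2$, let $0<\varepsilon\le1/2$, and put $\Lambda=\log(1/\varepsilon)\cdot\log(k\log(1/\varepsilon))$. Every width-$w$ read-$k$ DNF is $\varepsilon$-concentrated on the sets that have a cover with $O(\Lambda^2)$ terms and $O(w\log(1/\varepsilon)+\Lambda^3)$ variables.*

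For small constant error and $k_0\le k\le2^w$, the worst-case cost of covering the spectrum is therefore as follows.

| | Lower bound | Upper bound |
|---|---|---|
| Terms | $\Omega(\log^{1/2}k)$ | $O(\log^2k)$ |
| Variables | $\Omega(w+\log^{3/2}k)$ | $O(w+\log^3k)$ |

In particular, unions of size $O(w)$ suffice when $\log k=O(w^{1/3})$, and can fail when $\log k=\omega(w^{2/3})$.

### 1.1 Other related work

Fourier concentration of read-$k$ DNFs was studied before [LT21] by Klivans, Lee and Wan [KLW10] and by Servedio and Tan [ST19]. Shalev [Sha18], working on the entropy–influence conjecture, also considered covers by terms, and proposed the size of the union as the right measure of their cost. We know of no earlier polynomial lower bound on the number of terms needed to cover the spectrum.

Wu and Peng [WP26] and Gajulapalli and Saraogi [GS26] recently proved Mansour's conjecture for read up to $s^{O(1/\log\log s)}$. For unrestricted read their bounds do not improve on Mansour's. We know these papers only through the summary in [Ghe26, §1.4], and have not compared their proofs with our proof of Theorem 3. At constant error, their range includes the formulas of Theorem 2 with $2^{w^{0.7}}\le k\le2^{w/\log w}$. So there are DNFs for which the conjecture is known while both kinds of cutoff leave superpolynomial 1-norm.

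The known lower bounds on sparsity itself have the form $s^{\Omega(\log(1/\varepsilon))}$ and already hold for read-once formulas (see [Ghe26, §1.3–1.4]). They do not show whether the extra factor $\log\log k$ in the exponent can be removed from covering arguments.

### 1.2 Our techniques

We want a typical Fourier set to contain $m$ variables of which no two share a term. An OR of $m$ variables has sets of this kind, but its variance is about $2^{-m}$. Restoring the variance by taking the AND of $2^m$ copies gives only $m\approx\log w$.

**Hat guessing.** The loss arises because each of the $m$ variables must take a prescribed value, which it does with probability $1/2$. The Hamming code strategy for the hat guessing game [EMV03, LS02] avoids this loss. Among $q$ random bits, with probability $q/(q+1)$, exactly one bit is singled out and correctly predicted from the others. So we can play $q$ rounds and win them all with constant probability. Successive Hamming blocks were used in this way in [EMV03] to predict bits of a random sequence.

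**A tree of games.** We play each round on fresh variables, selected by the positions singled out so far. Terms follow paths in the resulting tree and omit the predicted bits. A term can then meet the predicted bits of another path only at the node where the two part. Each leaf has a private variable, which prevents cancellation between paths. This gives $m\approx q$ at width $q^2$ (Section 3). We then amplify the example, and pad its terms so that covers with many terms have large unions (Section 4).

**The upper bound.** Following [KLW10, ST19], we approximate the DNF by a polynomial in a count of satisfied terms. We first remove near-duplicates from the count. This is the standard declumping step in Poisson approximation, and it makes the degree independent of $k$. The correction factors are narrow CNFs, which have low Fourier degree (Section 5.3).

## 2 Preliminaries

Logarithms are base 2. All expectations and norms refer to the uniform distribution.

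### 2.1 Fourier analysis

Variables and Boolean functions take values in $\{0,1\}$. We put $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$ and $\widehat f(S)=\mathbb E[f\chi_S]$. The *weight* of $f$ on a family $\mathcal F$ is $W_f(\mathcal F)=\sum_{S\in\mathcal F}\widehat f(S)^2$. The function $f$ is *$\varepsilon$-concentrated* on $\mathcal F$ if its weight outside $\mathcal F$ is at most $\varepsilon$.

By Parseval's identity, a Boolean $f$ has total weight $\mathbb Ef$, of which $\operatorname{Var}f$ lies on nonempty sets. Moreover,
$$\sqrt{W_f(\mathcal F)}\le\sqrt{W_g(\mathcal F)}+\|f-g\|_2.\tag{1}$$
Fourier coefficients multiply when functions of disjoint sets of variables are multiplied. The next two facts can be found in [OD14].

**Fact 2.1** (Håstad; Linial–Mansour–Nisan). *There is a constant $C\ge1$ such that, for $\delta\le1/2$, a width-$w$ DNF has weight at most $\delta$ on the sets of size greater than $Cw\log(1/\delta)$.*

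**Fact 2.2** (Bonami). *If $p$ has degree at most $d$, then $\|p\|_4\le3^{d/2}\|p\|_2$.*

### 2.2 DNFs and covers

A term is a conjunction of literals on distinct variables. We use the same symbol for a term, its indicator function and its set of variables. The size of a DNF is its number of terms. Width $w$ means that every term has at most $w$ variables.

The quantities $\tau_f$ and $u_f$ depend on the formula, not just on the function. They vanish on the empty set. If $f$ is an OR of DNFs on disjoint variables, both are additive over the parts.

### 2.3 Two probabilistic tools

These are needed only for Theorem 3.

**Fact 2.3** (Finner [Fin92]). *Let $g_1,\dots,g_s$ be nonnegative functions of independent variables, such that at most $k$ of the functions depend on any one variable. Then $\mathbb E\prod_jg_j\le\prod_j(\mathbb Eg_j^k)^{1/k}$.*

**Fact 2.4** (Chen–Stein bound; [AGG89, Theorem 1]). *Let $Y=\sum_jY_j$ be a finite sum of indicators. Suppose that each $j$ has an index set $B_j\ni j$ such that $Y_j$ is independent of $(Y_i)_{i\notin B_j}$. Then $Y$ can be coupled with a Poisson variable $Z$ of the same mean so that*
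$$\Pr[Y\ne Z]\le\sum_j\sum_{i\in B_j}\mathbb EY_i\,\mathbb EY_j+\sum_j\sum_{i\in B_j\setminus\{j\}}\mathbb E[Y_iY_j].$$

## 3 Hamming codes and scattered Fourier sets

Our first goal is a narrow DNF with a constant amount of weight on sets that are hard to cover.

**Definition 3.1.** A *$(D,n)$-gadget* is a DNF $g$ of width at most $n$ and size at most $2^n$ such that $1/2\le\mathbb Eg\le5/6$ and $W_g(\{S:\tau_g(S)>D\})\ge1/22$.

### 3.1 Warmup: recursive majority

**Lemma 3.2.** *For every $D\ge1$ there is a monotone $(D,n)$-gadget with $n=O(D^6)$.*

*Proof.* Let $g$ be the recursive majority of three, of depth $h$, written as the OR of its minterms. A minterm consists of one minterm from each of two subtrees. So $g$ has width $2^h$, size $3^{2^h-1}$ and mean $1/2$, and we can take $n=2^{h+1}$.

Draw $S$ according to the squared coefficients of $1-2g$. For $\pm1$ values, $\mathrm{Maj}(a,b,c)=(a+b+c-abc)/2$. This gives the well-known recursive description of $S$. With probability $3/4$ it is a sample from one random subtree. With probability $1/4$ it is the union of independent samples from all three.

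Give each variable of $S$ mass $2^{-r}$, where $r$ is the number of its ancestors at which the second case occurred. By induction on $h$, a minterm contains mass at most $1$. Hence $\tau_g(S)$ is at least the total mass $A_h$. We have $A_0=1$ and
$$\mathbb EA_h=\tfrac98\,\mathbb EA_{h-1},\qquad\mathbb EA_h^2=\tfrac{15}{16}\,\mathbb EA_{h-1}^2+\tfrac38(\mathbb EA_{h-1})^2.$$
By induction, $\mathbb EA_h=(9/8)^h$ and $\mathbb EA_h^2\le\frac87(\mathbb EA_h)^2$. The Paley–Zygmund inequality now gives $\Pr[A_h>\frac12(9/8)^h]\ge7/32$.

Choose the least $h$ with $(9/8)^h\ge2D$. Then $g$ has weight at least $7/128>1/22$ on sets with $\tau_g>D$. Since $(9/8)^6>2$, we have $2^h=O(D^6)$. ∎

### 3.2 A tree of Hamming codes

**Lemma 3.3.** *For every $D\ge1$ there is a $(D,n)$-gadget with $n=O(D^2)$.*

Let $q=2^b-1$ be the least number of this form exceeding $2D$, so that $q\le4D+1$. Put $I=\mathbb F_2^b\setminus\{0\}$. Consider the tree whose nodes are the strings over $I$ of length at most $q$. Each leaf $a$ has its own variable $y_a$. Each internal node $v$ has its own block of $q$ variables $x_v=(x_{v,i})_{i\in I}$, with *syndrome*
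$$\operatorname{syn}(x_v)=\sum_{i\in I}x_{v,i}\cdot i\ \in\ \mathbb F_2^b.$$

The function $g$ is computed by walking down from the root:

- At an internal node $v$, output $1$ if $\operatorname{syn}(x_v)=0$. Otherwise move to the child labelled $\operatorname{syn}(x_v)$.
- At a leaf $a$, output $y_a$.

The syndromes are uniform and independent. So the walk reaches a leaf with probability $\rho=(q/(q+1))^q\in[1/e,1/2]$, and $\mathbb Eg=1-\rho/2\in[1/2,5/6]$.

We now write $g$ as a DNF. Let $E_v$ be the event $\operatorname{syn}(x_v)=0$, and let $E_{v,i}$ be the event $\operatorname{syn}(x_v)\in\{0,i\}$. Flipping $x_{v,i}$ adds $i$ to the syndrome, so *$E_{v,i}$ does not depend on $x_{v,i}$*. Write $E_{v,i}$ as an OR of $2^q/(q+1)$ terms on the other $q-1$ variables of the block. Write $E_v$ as an OR of $2^q/(q+1)$ terms on the whole block. For any node $v$, let $P_v$ be the AND of the events $E_{v',i}$ over the edges $(v',v'i)$ on the path from the root to $v$.

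**Claim 3.4.** *We have*
$$g=\bigvee_{v\text{ internal}}(P_v\wedge E_v)\ \vee\bigvee_{a\text{ leaf}}(P_a\wedge y_a).$$
*Multiplied out, this is a DNF of width at most $q^2$ and size at most $2^{q^2+1}$.*

*Proof.* If the walk outputs $1$ at some node, the disjunct of that node holds. Conversely, suppose that the disjunct of a node $v$ holds. Since $P_v$ holds, the walk either meets a zero syndrome on the way to $v$ or reaches $v$. In both cases it outputs $1$.

Every term has at most $q(q-1)+1\le q^2$ variables. The formulas $P_v$ for the nodes at depth $j$ have $(q2^q/(q+1))^j\le2^{qj}$ terms in total. So the size is at most $\sum_{j<q}2^{q(j+1)}/(q+1)+2^{q^2}\le2^{q^2+1}$. ∎

Fix a leaf $a=(i_1,\dots,i_q)$, and let $v_1,\dots,v_{q+1}=a$ be the nodes on its path. Put $z_j=x_{v_j,i_j}$ and $Z_a=\{z_1,\dots,z_q\}$.

**Claim 3.5.** *Every term contains at most one variable of $Z_a$. Consequently $\tau_g(S)\ge|S\cap Z_a|$ for all $S$.*

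*Proof.* Consider a term from the disjunct of a node $v$. If it contains $z_j$, it meets the block of $v_j$, so $v_j$ is a prefix of $v$. But $v_{j+1}$ is not a prefix of $v$, since otherwise the term would use $E_{v_j,i_j}$ on that block and omit $z_j$. At most one $j$ satisfies both conditions. ∎

**Claim 3.6.** *The sets $S$ for which some leaf $a$ has $y_a\in S$ and $|S\cap Z_a|>q/2$ have total weight $\rho/8$.*

*Proof.* Let $R_a(x)=\prod_{j=1}^q\mathbf 1[\operatorname{syn}(x_{v_j})=i_j]$ indicate that the walk reaches $a$. Then
$$g=1-\frac12\sum_aR_a-\frac12\sum_aR_a\,\chi_{\{y_a\}}.$$
For $\alpha\in\mathbb F_2^b$ let $H(v,\alpha)=\{x_{v,i}:\alpha\cdot i=1\}$. These sets are distinct for distinct $\alpha$, and
$$\mathbf 1[\operatorname{syn}(x_v)=i]=\frac1{q+1}\sum_{\alpha}(-1)^{\alpha\cdot i}\chi_{H(v,\alpha)}.$$
So the sets that contain $y_a$ and have a nonzero coefficient are exactly
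$$S=\{y_a\}\cup H(v_1,\alpha_1)\cup\dots\cup H(v_q,\alpha_q),$$
and each coefficient has absolute value $\frac12(q+1)^{-q}$. Over all $q^q$ leaves, these sets have total weight $\rho/4$.

Such a set contains $z_j$ exactly when $\alpha_j\cdot i_j=1$. For uniform $\alpha_1,\dots,\alpha_q$ these events are independent, and each has probability $1/2$ because $i_j\neq0$. As $q$ is odd, exactly half of the sets have $|S\cap Z_a|>q/2$. ∎

*Proof of Lemma 3.3.* Take $n=q^2+1$. By Claims 3.5 and 3.6, the weight on sets with $\tau_g(S)>q/2>D$ is at least $1/(8e)>1/22$. The other conditions were checked above. ∎

Note that $g$ is computed by a decision tree of depth $q^2+1$, so it has only $2^{O(n)}$ nonzero coefficients. Its spectrum is sparse even though it is hard to cover.

## 4 How little weight can the easily covered sets carry?

A cover with many terms need not involve many variables. We force it to by attaching to each term a private condition that almost always holds.

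**Lemma 4.1** (padding). *Let $F=T_1\vee\dots\vee T_s$ have width $w'$, and let $m\ge1$ be an integer. There is a minimal DNF $f$ of width $w'+m$ and size at most $2^{4m}s$, with $f\le F$ and $\Pr[f\ne F]\le e^{-m/2}$, such that every set $S$ of variables of $F$ satisfies*
$$\tau_f(S)\ge\tau_F(S)\qquad\text{and}\qquad u_f(S)\ge m\,\tau_F(S).$$
*If $F$ is monotone, so is $f$.*

*Proof.* Give each $j$ its own set $V_j$ of $4m$ new variables. The terms of $f$ are $T_j\wedge\bigwedge_{z\in A}z$, for all $j$ and all $m$-element sets $A\subseteq V_j$. The bounds on width and size are immediate, as are $f\le F$ and the claim about monotonicity.

Suppose that $F=1$, and let $T_j$ be its first satisfied term. Then $f=1$ unless $V_j$ contains fewer than $m$ ones. By Hoeffding's inequality, this has probability at most $e^{-m/2}$.

The distinct indices $j$ used by a cover of $S$ in $f$ give a cover of $S$ in $F$. Each of them contributes at least one term and at least $m$ private variables. This proves the two inequalities.

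For minimality, fix a term $(j,A)$. Take an input that satisfies $T_j$ and in which the new variables equal to $1$ are exactly those in $A$. This input satisfies no other term of $f$, and flipping any variable of the term makes $f$ false. So no literal can be deleted from the term. Also, any conjunction that implies $f$ and accepts this input contains all the literals of the term. No such conjunction accepts two of the chosen inputs, so no equivalent DNF has fewer terms. ∎

**Lemma 4.2** (amplification). *There is a constant $c_1>0$ with the following property. Let $g$ be a $(D,n)$-gadget and let $w\ge n/c_1$. Then there is a minimal DNF $f$ of width at most $w$ and size at most $2^w$, with $1/4\le\mathbb Ef\le3/4$, whose weight on*
$$\mathcal C=\{S\ne\emptyset:\ \tau_f(S)\le D\ \text{ or }\ u_f(S)\le Dw/16\}$$
*is at most $2^{-c_1w/n}$. If $g$ is monotone, so is $f$.*

*Proof.* Let $r=\lfloor w/(4n)\rfloor$. Taking $c_1$ small makes $r$ and $w$ as large as we need.

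First let $G$ be the AND of $r$ copies of $g$ on disjoint variables, multiplied out into a DNF. Its mean $p=(\mathbb Eg)^r$ satisfies $2^{-r}\le p\le1/4$. If $\tau_G(S)\le D$, then the part of $S$ in each copy has $\tau_g\le D$. Hence
$$W_G(\{\tau_G\le D\})\le(\mathbb Eg-1/22)^r\le(21/22)^rp.$$

Next let $F$ be the OR of $M=\lceil1/(2p)\rceil\le2^r$ copies $G_1,\dots,G_M$ of $G$ on disjoint variables. It has width at most $w/4$ and size at most $2^{r+rn}\le2^{w/2}$. Since $1/2\le Mp\le3/4$, we have $1-e^{-1/2}\le\mathbb EF\le3/4$.

A nonempty set with $\tau_F\le D$ has, in some copy $G_i$, a nonempty part with $\tau_G\le D$. We use $1-F=\prod_i(1-G_i)$, take a union bound over $i$, and sum freely over the parts in the other copies. Each other copy contributes a factor of at most $1$, so
$$W_F(\{S\ne\emptyset:\tau_F(S)\le D\})\le M(21/22)^rp\le(21/22)^r.\tag{2}$$

Finally apply Lemma 4.1 with $m=\lfloor w/8\rfloor\ge w/16$. The resulting $f$ has the required width, size and mean. A set in $\mathcal C$ with $\widehat F(S)\ne0$ uses only variables of $F$, so Lemma 4.1 shows that it has $\tau_F(S)\le D$. By (1) and (2),
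$$\sqrt{W_f(\mathcal C)}\le(21/22)^{r/2}+e^{-m/4}.$$
For small enough $c_1$, the right side is at most $2^{-c_1w/(2n)}$. ∎

**Remark 4.3.** Some weight must remain on easily covered sets. Let $f$ have size $s$ and mean $\mu\in[1/4,3/4]$, and choose a term $T$ with $\mathbb ET\ge\mu/s$. Let $W$ be the weight on the nonempty subsets of $T$. By Cauchy–Schwarz,
$$(1-\mu)\,\mathbb ET=\mathbb E[(f-\mu)T]\le\sqrt{W\cdot\mathbb ET}.$$
Hence $W\ge(1-\mu)^2\mu/s=\Omega(1/s)$. This is the usual argument behind weak learning of DNFs.

## 5 Proof of our main theorems

### 5.1 Spectra that are hard to cover

*Proof of Theorem 1.* Apply Lemma 4.2 to the gadget of Lemma 3.3. For the monotone statement, apply it to the gadget of Lemma 3.2. ∎

Sparsifying the formula first, as in [LZ19], does not avoid this example. Deleting terms cannot decrease $\tau_f$ or $u_f$. If it changes $f$ on a $\delta$ fraction of the inputs, then by (1) the easily covered nonempty sets still have weight at most $2\cdot2^{-cw/D^2}+2\delta$.

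### 5.2 The cost of a cutoff

*Proof of Theorem 2.* We combine two formulas. The first forces the cutoffs to be high. The second has a large 1-norm below any such cutoffs.

We may assume $c\le1$ in Theorem 1. Put
$$\kappa=\lfloor\log k\rfloor\le w,\qquad D=\lfloor\sqrt{c\kappa}/2\rfloor,\qquad U=D\kappa/16.$$
For large $k_0$ we have $D=\Theta(\sqrt{\log k})$ and $U=\Theta(\log^{3/2}k)$, and $w$ is large.

Let $A$ be the DNF given by Theorem 1 for $D$ and width $\kappa$. Its size, and hence its read, is at most $k$. Its variance is at least $3/16$, and $2^{-c\kappa/D^2}\le1/16$. So $A$ has weight at least $1/8$ on sets with $\tau_A>D$ and $u_A>U$.

Let $B$ be the Tribes formula on new variables, with $2^w$ disjoint monotone terms of exactly $w$ variables each. If a set $R$ of its variables meets exactly $j$ terms, then
$$\big|\widehat{(1-B)}(R)\big|=2^{-wj}(1-2^{-w})^{2^w-j}\ge2^{-wj}/4.\tag{3}$$
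At least $2^{2w-1}$ sets lie inside one term and have at least $w/2$ variables. By (3), they have weight at least $1/32$.

Let $t=\lfloor\log(1/\varepsilon)/9\rfloor\ge1$, and let $f$ be the OR of $t$ copies of $A\vee B$ on disjoint variables. It has width $w$, read $k$ and size at most $t2^{w+1}\le2^w\log(1/\varepsilon)$. The function $1-f$ is a product of $t$ copies of $H=(1-A)(1-B)$.

*The cutoffs are high.* Multiplying the weights above, $f$ has weight at least $2^{-8t}>\varepsilon$ on sets with
$$|S|\ge tw/2,\qquad\tau_f(S)\ge tD,\qquad u_f(S)\ge t(U+w).$$
Any family on which $f$ is $\varepsilon$-concentrated contains one of these sets. Thus $d^*\ge tw/2$ in both cases. In case 1 we get $\tau^*\ge tD$, and in case 2 we get $u^*\ge t(U+w)$.

*The 1-norm is large.* Let $j=D$ in case 1 and $j=1+\lfloor U/w\rfloor$ in case 2. Then $1\le j\le\sqrt w$. Put $a=\lfloor w/(2j)\rfloor\ge1$. Let $\mathcal R$ consist of the sets formed by choosing $j$ terms of $B$ and $a$ variables from each. By (3) and $\mathbb E[1-A]\ge1/4$,
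$$\sum_{R\in\mathcal R}|\widehat H(R)|\ \ge\ \frac1{16}\binom{2^w}{j}2^{-wj}\binom wa^j\ \ge\ \frac{(2j)^{aj}}{16\,j^j}\ \ge\ (2j)^{w/2-2j-4}\ \ge\ (2j)^{w/4}.$$

Now form $S$ by taking one member of $\mathcal R$ in each copy, so that $|S|\le tw/2\le d^*$. Each variable of $S$ lies in exactly one term. Therefore every cover rule chooses the same cover for $S$, with $tj$ terms and $tjw$ variables. In case 1 we have $tj\le\tau^*$, and in case 2 we have $tjw\le u^*$. So all these sets are kept, and they contribute at least $(2j)^{tw/4}$ to the 1-norm.

In case 1, $2j=(\log k)^{\Omega(1)}$. In case 2, $2j\ge\max\{2,2U/w\}\ge(2+\log^{3/2}k/w)^{\Omega(1)}$. ∎

### 5.3 Polylogarithmically many terms suffice

Let $f=T_1\vee\dots\vee T_s$ be as in Theorem 3, and let $h=1-f$. If $\mathbb Eh\le\varepsilon$, then $f$ is $\varepsilon$-concentrated on the empty set. So assume $\mathbb Eh>\varepsilon$. With $C$ from Fact 2.1, set
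$$t=\lceil10\log(1/\varepsilon)\rceil,\qquad\ell=\lceil C't\log(kt)\rceil,\qquad d=\lceil2C\ell^2\rceil,\qquad K=28dk.$$
Since $\log K=O(\log(kt)+\log C')$, we can fix an absolute constant $C'$ so large that
$$3t\le\ell\le d,\qquad K^{2t}\le2^{\ell/8},\qquad2^{-\ell/8}\le\varepsilon/20.\tag{4}$$
Note that $\ell=O(\Lambda)$.

Write $p_j=2^{-|T_j|}$, $\lambda=\sum_jp_j$ and $N=\sum_jT_j$. Fact 2.3 gives $\mathbb Eh\le e^{-\lambda/k}$, so $\lambda\le k\ln(1/\varepsilon)\le kt$. (This bound appears in [ST19].) Fact 2.3 also gives $\mathbb E2^{N/k}\le e^{\lambda/k}\le1/\varepsilon$. Since $y^r\le(rk)^r2^{y/k}$ for $y\ge0$, and $2/\varepsilon\le2^t$, we obtain
$$\mathbb E(N+1)^r\le(2rk)^r\qquad\text{for all }r\ge t.\tag{5}$$

Call a term *long* if it has at least $2\ell$ variables, and *short* otherwise. Call two long terms *close* if each has at most $\ell$ variables outside the other. For a long term $T_j$ define
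$$Y_j=T_j\prod_{i<j,\ T_i\text{ close to }T_j}(1-T_i),$$
and let $Y=\sum_jY_j\le N$. If some long term is satisfied, the first one has $Y_j=1$. Hence $h=h_0\cdot\mathbf 1[Y=0]$, where $h_0$ indicates that no short term is satisfied.

**Lemma 5.1.** *The count $Y$ can be coupled with a Poisson variable $Z$ of mean $\mu\le\ln(2/\varepsilon)$ so that $\Pr[Y\ne Z]\le2^{-\ell/2}$.*

*Proof.* All indices in this proof refer to long terms. Since $\sum_i|T_i\cap T_j|\le k|T_j|$, at most $2k$ terms contain half or more of the variables of $T_j$. They include $T_j$ and all the terms close to it.

Let $U_j$ be the union of $T_j$ and the terms close to it. Then $Y_j$ depends only on $U_j$, and $|U_j|\le|T_j|+2k\ell\le2k|T_j|$. Each variable lies in at most $2k^2$ of the sets $U_i$. So we may use Fact 2.4 with $B_j=\{i:U_i\cap U_j\neq\emptyset\}$, and $|B_j|\le4k^3|T_j|$.

The relation $i\in B_j$ is symmetric. At the cost of a factor $2$, we therefore sum only over pairs with $|T_i|\ge|T_j|$. Fix $j$ and let $a=|T_j|\ge2\ell$. The first sum in Fact 2.4 receives at most $p_j\cdot4k^3a2^{-a}$ from this $j$.

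In the second sum, close pairs contribute nothing, because $Y_iY_j=0$. Any other pair has $|T_i\setminus T_j|\ge|T_j\setminus T_i|$, and hence $|T_i\setminus T_j|>\ell$. It contributes at most $p_j2^{-|T_i\setminus T_j|}$. For all but $2k$ indices $i$ we also have $|T_i\setminus T_j|\ge|T_j\setminus T_i|>a/2$. So the second sum receives at most $p_j(2k2^{-\ell}+4k^3a2^{-a/2})$.

Using $a2^{-a/2}\le2\ell2^{-\ell}$, the bound $\lambda\le kt$, and (4), we get
$$\Pr[Y\neq Z]\le36\lambda k^3\ell\,2^{-\ell}\le K^{2t}2^{-\ell}\le2^{-\ell/2}.$$
Finally, $\varepsilon<\Pr[Y=0]\le e^{-\mu}+\varepsilon/2$, which gives $\mu\le\ln(2/\varepsilon)$. ∎

From now on $J$ ranges over the sets of fewer than $t$ long terms. Write $Y_J=\prod_{j\in J}Y_j$ and $T_J=\prod_{j\in J}T_j$. Let
$$P=\sum_J(-1)^{|J|}h_0Y_J.$$

**Lemma 5.2.** $\|h-P\|_2^2\le\varepsilon/4$.

*Proof.* We have $P=h_0\sum_{i<t}(-1)^i\binom Yi$. The Bonferroni inequalities give $|h-P|\le\binom Yt$. Split the expectation according to whether $Y=Z$. Using $\binom Zt\le2^{-t}3^Z$, Cauchy–Schwarz and (5),
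$$\mathbb E\binom Yt^2\le4^{-t}\,\mathbb E9^Z+\big(\Pr[Y\ne Z]\cdot\mathbb EN^{4t}\big)^{1/2}\le4^{-t}e^{8\mu}+2^{-\ell/4}(8tk)^{2t}.$$
The first summand is at most $\varepsilon^{20}(2/\varepsilon)^8\le\varepsilon/8$. The second is at most $\varepsilon/20$, by (4) and $8tk\le K$. ∎

We may discard every $J$ for which $T_J$ is unsatisfiable. For the others, write $h_0Y_J=T_Jg_J$, where $g_J$ is obtained from $h_0Y_J$ by fixing the variables of $T_J$ to their satisfying values. Then $1-g_J$ is a DNF of width $2\ell$. Indeed, each of its terms is the restriction of a short term or of a term close to a member of $J$.

Let $g_J^{\le d}$ be the part of $g_J$ of Fourier degree at most $d$. Define
$$\widetilde P=\sum_J(-1)^{|J|}T_J\,g_J^{\le d}.$$

**Lemma 5.3.** $\|P-\widetilde P\|_2^2\le\varepsilon/4$.

*Proof.* Let $e_J=g_J-g_J^{\le d}$. This function is independent of $T_J$. Fact 2.1 gives $\mathbb Ee_J^2\le2^{-\ell}$, and Fact 2.2 gives $\mathbb Ee_J^4\le(1+3^{d/2})^4\le16\cdot9^d$.

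Put $M=\sum_JT_J\le(N+1)^t$. By (5), $\mathbb EM\le K^t$. By Cauchy–Schwarz,
$$(P-\widetilde P)^2\le M\sum_JT_Je_J^2.$$
Let $\mathcal E$ be the event $N+1>K$. Outside $\mathcal E$ we have $M\le K^t$, so this part of the space contributes at most $K^t\cdot2^{-\ell}\,\mathbb EM\le K^{2t}2^{-\ell}$ to the expectation.

To handle $\mathcal E$, apply (5) with $r=3t+6d\le7d$:
$$\mathbb E[M^3\mathbf 1_{\mathcal E}]\le K^{-6d}\,\mathbb E(N+1)^{3t+6d}\le K^{-6d}(K/2)^{3t+6d}\le K^{3t}2^{-6d}.$$
Cauchy–Schwarz over the pairs $(J,x)$ then gives
$$\sum_J\mathbb E[\mathbf 1_{\mathcal E}MT_Je_J^2]\le\big(\mathbb E[M^3\mathbf 1_{\mathcal E}]\big)^{1/2}\Big(\sum_J\mathbb ET_J\cdot\mathbb Ee_J^4\Big)^{1/2}\le4K^{2t}(3/8)^d.$$
By (4), the two contributions add up to at most $5K^{2t}2^{-\ell}\le\varepsilon/4$. ∎

*Proof of Theorem 3.* A set in the Fourier support of $T_Jg_J^{\le d}$ consists of variables of $T_J$ and at most $d$ variables of $g_J$. Each of the latter belongs to a term of $f$ with at most $2\ell$ variables outside $T_J$. So the set has a cover with at most $t+d=O(\Lambda^2)$ terms and at most $tw+2\ell d=O(w\log(1/\varepsilon)+\Lambda^3)$ variables.

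By Lemmas 5.2 and 5.3, $\|h-\widetilde P\|_2^2\le\varepsilon$. Hence $h$ has weight at most $\varepsilon$ on the sets without such a cover. Those sets are nonempty, so the same holds for $f$. ∎

## 6 Conclusion

The Fourier spectrum of a DNF can be far more scattered among its terms than that of Tribes. At large read, this makes the Lecomte–Tan bound the best that their cutoffs can give.

### 6.1 Open problems

At constant error, the number of terms needed lies between $\log^{1/2}k$ and $\log^2k$, up to constants. As a function of the width it lies between $\sqrt w$ and the bound $O(w)$ given by Fact 2.1. Is the square root correct? For monotone formulas our lower bound is weaker, and we do not know whether the true exponents differ.

### 6.2 Changing the formula

Our lower bounds hold for minimal formulas, and Theorem 1 survives the deletion of terms. They do not exclude arguments that first add redundant terms, or that select coefficients by something finer than a cutoff. In the tree of Section 3.2, every Fourier set lies inside one path of the natural decision tree. The difficulty comes entirely from the predicted bits that the terms leave out. It would be interesting to find a general way of restoring such variables to the terms of a DNF while keeping the width $O(w)$.

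## References

[AGG89] R. Arratia, L. Goldstein, L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Annals of Probability* 17, 1989.

[EMV03] T. Ebert, W. Merkle, H. Vollmer. On the autoreducibility of random sequences. *SIAM Journal on Computing* 32, 2003.

[Fin92] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1992.

[Ghe26] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

[GS26] Gajulapalli and Saraogi, 2026. Theorem 1.5, as cited in [Ghe26, §1.4].

[KLW10] A. Klivans, H. Lee, A. Wan. Mansour's conjecture is true for random DNF formulas. COLT 2010.

[LS02] H. Lenstra, G. Seroussi. On hats and other covers. ISIT 2002.

[LT21] V. Lecomte, L.-Y. Tan. Sharper bounds on the Fourier concentration of DNFs. FOCS 2021; arXiv:2109.04525.

[LZ19] S. Lovett, J. Zhang. DNF sparsification beyond sunflowers. STOC 2019; ECCC TR18-190.

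[Man95] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *Journal of Computer and System Sciences* 50, 1995.

[OD14] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[Sha18] G. Shalev. On the Fourier entropy influence conjecture for extremal classes. arXiv:1806.03646.

[ST19] R. Servedio, L.-Y. Tan. Pseudorandomness for read-$k$ DNF formulas. SODA 2019.

[WP26] Wu and Peng, 2026. Theorem 1, as cited in [Ghe26, §1.4].
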